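# Illumination and the Limits of Local Search for Bandit Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benadè, Das and Lavastida convert offline local search into stochastic bandit algorithms with polylogarithmic approximate regret. For uncertain $k$-median clustering their bound is polynomial in the number of candidate centers, which is exponential in $d$ if centers may lie anywhere in $\mathbb R^d$. We determine for which norms this can be avoided. For any fixed approximation factor, every algorithm has regret at least $\min\{I,\sqrt T\}$, up to polynomial factors in $k$ and $d$, where $I$ is the illumination number of the unit ball. A quantitative version of $I$ characterizes when polylogarithmic regret is possible with polynomial parameters, and in those cases local search attains it.

For the maximum norm the lower bound is $\min\{2^d,\sqrt T\}$, and both terms are tight. This example also answers the open question of Benadè et al. on potential functions in the negative. In Euclidean space, by contrast, their result improves exponentially. Local search needs neighborhoods of size $e^{\Theta(d/\gamma)}$ to reach factor $\gamma$, but with $O(\log(kd))$ extra centers during exploration we obtain a constant factor and regret $\mathrm{poly}(k,d)\log^4T$.

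## 1 Introduction

In a stochastic bandit problem, a learner chooses a solution in each of $T$ rounds and sees only the random cost of that choice. When the underlying problem is hard, the usual measure of performance is *$\gamma$-regret*: the learner's total cost minus $\gamma$ times that of the best fixed solution.

Offline-to-online frameworks obtain such guarantees from approximation algorithms. Those of Kakade et al. [15] and Niazadeh et al. [22] give $\gamma$-regret of order $T^{2/3}$. Benadè, Das and Lavastida [3] reach $O(\log^3T)$ with local search. They require *$(\beta,\gamma)$-improving moves*: each solution costing more than $\gamma$ times the optimum has a neighbor that is cheaper by a factor $\beta$. Their regret is essentially linear in the size of the neighborhood.

One of their applications is uncertain $k$-median clustering, where the learner opens $k$ of $m$ candidate centers and the regret is polynomial in $m$. Data in $\mathbb R^d$ usually come without a short list of candidates, and a grid has $2^{\Omega(d)}$ points. An offline algorithm can take the data points as candidates, but a bandit learner never sees them. This leads to our main question:

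> *When can bandit clustering in $\mathbb R^d$ have polylogarithmic regret without exponential dependence on $d$? Can any method do better than local search?*

### 1.1 Our Approach and Results

Let $K$ be the unit ball of the norm. A direction $v$ *illuminates* $u\in\partial K$ if $u+tv$ is interior to $K$ for some $t>0$. The *illumination number* $I$ is the least number of directions that illuminate all of $\partial K$. It equals $d+1$ for the Euclidean ball and $2^d$ for the cube. We also use a quantitative version $\kappa$, which accounts for how deep into $K$ these directions lead (Definition 2.3).

**Theorem 1.1 (Informal version of Theorems 3.1 and 3.2).** *Fix any norm and $k\ge2$. Up to factors polynomial in $k$, $d$ and $\log\gamma$, every algorithm has worst-case $\gamma$-regret at least*
$$\min\{I,\sqrt{T/\gamma}\}\qquad\text{and at least}\qquad\sqrt{\min\{\kappa,T\}/\gamma}.$$
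*Conversely, local search has $O(\kappa)$-regret $\mathrm{poly}(k,\kappa)\log^3T$.*

So if any algorithm has a polynomial approximation factor and regret $\mathrm{poly}(d)\,T^{0.49}$, then local search has a polynomial factor and regret $\mathrm{poly}(d)\log^3T$.

The hard instance has a frequent point at the origin and a rare cluster near an unknown $u\in\partial K$. While one center stays at the origin, another center $y$ affects the cost only if $-y$ illuminates $u$. The learner can gain information by moving the first center, but pays for this in almost every round. Since costs are real numbers, an arbitrarily small move might reveal $u$. We prevent this by spreading the cluster along a short segment, so that the information in a move is bounded in terms of its price.

We draw four consequences.

**The Maximum Norm.** For fixed $k$ and $\gamma$, the regret in $\ell_\infty^d$ is $\Omega(\min\{2^d,\sqrt T\})$. Up to polynomial factors in $k$, $d$ and $\log T$, local search matches the first term. We match the second with one point per round, factor $O(d)$ and $2d$ extra centers, a setting that the lower bound also covers.

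**Potential Functions.** Benadè et al. ask whether improving moves for a potential function can replace improving moves for the cost. In general they cannot preserve the guarantee, even when the potential is within $1+\epsilon$ of the cost everywhere.

**Nearly Euclidean Norms.** Over norms within $1+\epsilon$ of the Euclidean norm, the best worst-case coefficient of polylogarithmic regret is $e^{\Theta(\epsilon d)}$. Local search attains it.

**Euclidean Space.** Here neighborhoods with factor $\gamma$ need size $e^{\Theta(d/\gamma)}$, up to polynomial factors. We bypass this barrier and obtain $400$-regret $\mathrm{poly}(k,d)\log^4T$, opening $O(\log(kd))$ extra centers while exploring. The barrier for local search persists with these extra centers.

### 1.2 Additional Related Work

Our work is closest to [3], whose clustering model comes from Cormode and McGregor [7]. Glasgow and Rakhlin [10] bound $\gamma$-regret in general structured bandits with Gaussian noise. Polylogarithmic regret in our setting relies on costs being bounded and nonnegative, so their lower bound does not apply. Other online clustering models reveal the points [13] or noisy copies of them [24].

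**Illumination.** The parameter $\kappa$ is a variant of Swanepoel's covering parameter [23] and the covering indices of Bezdek and Khan [4]. Fractional illumination is due to Naszódi [19], who also constructed the nearly Euclidean bodies that we use [21]. The related notion of a positive spanning set underlies direct search for smooth functions [17]. We know of no earlier connection between illumination and regret.

**Finding Centers from Aggregate Information.** Kaplan and Stemmer [16] find candidate centers for private clustering by hashing the data and averaging within buckets. Our Euclidean algorithm borrows this plan, with random hyperplanes [6] as the hash and the gradient estimator of Flaxman et al. [9] for the average. The new step is to implement both through the clustering cost alone. Section 4.1 uses randomly shifted grids, as in [14].

### 1.3 Roadmap

Section 2 sets up the model and tools. Section 3 proves the bounds for general norms, and Section 4 gives the four applications. Section 5 lists open questions.

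## 2 Preliminaries

Fix $d,k,T\ge2$ and a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $K$. The Euclidean norm is $|\cdot|$, with unit ball $B_2$. The letter $c$ without a subscript denotes a positive absolute constant.

In each round the learner opens a nonempty set $C\subset\mathbb R^d$ of at most $k+q$ centers. A fresh sample $Z=(Z_1,\dots,Z_n)\in K^n$ is drawn from an unknown distribution $\mathcal D$, and the learner observes only
$$\mathsf{Cost}(C,Z)=\frac1n\sum_{i=1}^n\operatorname{dist}(Z_i,C).$$
Up to normalization, $q=0$ is the model of [3] with every point a candidate. Our lower bounds allow any $q\ge0$.

Let $\mu$ be the average of the laws of the $Z_i$. The expected cost is $F(C)=\int\operatorname{dist}(z,C)\,d\mu(z)$, and $\mathrm{OPT}$ is its minimum over $k$ centers.

**Definition 2.1 ($\gamma$-Regret).** For $\gamma\ge1$ and a possibly randomized algorithm $\mathcal A$ playing $C_1,\dots,C_T$, let
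$$\mathsf{Regret}_\gamma(\mathcal A,T)=\sup_{\mathcal D}\Big(\mathbb E\sum_{t=1}^TF(C_t)-\gamma T\,\mathrm{OPT}\Big).$$

Taking all points at the origin shows that this is nonnegative.

A neighborhood map assigns a finite set of tuples of centers to each tuple of centers, without reference to $\mathcal D$. We take all these centers in $6K$ and allow repetitions. A finite neighborhood cannot handle arbitrarily small scales, so we add a floor $\nu\in(0,1]$ to the definition in [3].

**Definition 2.2 (Improving moves).** A neighborhood map has *$(\beta,\gamma)$-improving moves above $\nu$* if, for every $\mathcal D$, each $C$ with $F(C)>\gamma(\mathrm{OPT}+\nu)$ has a neighbor $C'$ with $F(C')\le\beta F(C)$.

**Definition 2.3 (Covering numbers).** For $\eta\in(0,1/2]$, let $N(\eta)=N_K(\eta)$ be the least number of balls of radius $1-\eta$ that cover $\partial K$. Let $\kappa=\inf_\eta N(\eta)/\eta$.

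If $\|u-y\|<1$, then $-y$ illuminates $u$. Hence $I\le N(\eta)$ for all $\eta$. The usual volume bound gives $N(1/2)\le5^d$, so $\log I$ and $\log\kappa$ are $O(d)$.

For $\ell_1$, the centers $\pm e_j/d$ give $N(1/d)\le2d$. For $\ell_2$, every unit vector $u$ has a signed basis vector $e$ with $\langle u,e\rangle\ge1/\sqrt d$, and then
$$|u-e/\sqrt d|\le\sqrt{1-1/d}\le1-\frac1{2d}.\tag{1}$$
So $\kappa\le4d^2$ for both norms.

The next lemma is the standard passage to fractional covers; compare [20].

**Lemma 2.4.** *For $\eta\le1/4$ there is a distribution $Q$ on $\partial K$ that gives every ball of radius $1-2\eta$ mass at most $(1+d\ln(3/\eta))/N(\eta)$.*

*Proof.* Take an $\eta$-net $U\subset\partial K$ with $|U|\le(3/\eta)^d$. Covering $U$ takes at least $N(\eta)$ balls of radius $1-2\eta$. By Lovász's theorem [18], the covering number of a set system on $U$ is at most $1+\ln|U|$ times its fractional covering number $\tau^*$. Linear programming duality gives a distribution on $U$ under which every set in the system has mass at most $1/\tau^*$. ∎

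Fix optimal centers $o_1,\dots,o_k$. We may take them in $2K$, since the origin serves every point better than a center outside $2K$. For $\ell_2$ and $\ell_\infty$ we may take them in $K$, by projecting or clamping coordinates. Let $S_1,\dots,S_k$ be the optimal clusters. Given a $k$-tuple $C$, put
$$w_i=\mu(S_i),\qquad\mathrm{OPT}_i=\int_{S_i}\|z-o_i\|\,d\mu,\qquad r_i=\operatorname{dist}(o_i,C).$$
The triangle inequality gives
$$\sum_iw_ir_i\le F(C)+\mathrm{OPT}.\tag{2}$$

We need the swap analysis of Arya et al. [1], in the form given by Gupta and Tangwongsan [12], with arbitrary points in place of the $o_i$.

**Lemma 2.5.** *For any $y_1,\dots,y_k$, some tuple $C'$ obtained by replacing one center of $C$ with one $y_i$ satisfies*
$$k\,(F(C')-F(C))\le5\,\mathrm{OPT}+\sum_iw_i\|y_i-o_i\|-F(C).$$

*Proof.* Let $\phi(i)$ index a center of $C$ nearest to $o_i$. If no other $i'$ has $\phi(i')=\phi(i)$, put $j(i)=\phi(i)$. Suppose $s$ indices $i$ remain. They have at most $s/2$ images, so at least $s/2$ indices lie outside the image of $\phi$. Use these as the remaining $j(i)$, each at most twice. Then $j(i)\ne\phi(i')$ whenever $i'\ne i$.

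Swap $i$ replaces center $j(i)$ with $y_i$. Assign each $z\in S_i$ to $y_i$, which changes its cost by at most $\|z-o_i\|+\|y_i-o_i\|-\operatorname{dist}(z,C)$. If $z\in S_{i'}$ with $i'\ne i$ loses its center, assign it to center $\phi(i')$, which adds at most $2\|z-o_{i'}\|$. Over all $k$ swaps, changes of the second kind total at most $4\,\mathrm{OPT}$. Sum over $i$ and take the best swap. ∎

Finally, we use the following stopping rule.

**Theorem 2.6 (Dagum, Karp, Luby and Ross [8]).** *For $\delta,\alpha\in(0,1)$ there is an explicit threshold $\Upsilon=O(\delta^{-2}\log(2/\alpha))$ with the following property. Sample i.i.d. variables in $[0,1]$ with positive mean until their sum reaches $\Upsilon$. With probability at least $1-\alpha$, the ratio of $\Upsilon$ to the number of samples is within a factor $1\pm\delta$ of the mean.*

If $C$ contains a point of $6K$, we can apply this to $(\mathsf{Cost}(C,Z)+\nu)/8$. The result estimates $F(C)+\nu$ within a factor $1\pm\delta$, and we call it a *$\delta$-estimate* of $C$. The cost paid to obtain it is always $O(\delta^{-2}\log(2/\alpha))$.

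## 3 Regret and Neighborhood Size from Illumination

Our first theorem applies to every algorithm.

**Theorem 3.1.** *For every norm, all $n\ge1$, $q\ge0$ and $\gamma\ge1$, and every algorithm $\mathcal A$:*

*(a)* $\displaystyle\mathsf{Regret}_\gamma(\mathcal A,T)\ge c\min\Big\{\frac{I}{(k+q)\,d\,(d+\log\gamma)},\ \sqrt{\frac T\gamma}\Big\}-1;$

*(b)* $\displaystyle\mathsf{Regret}_\gamma(\mathcal A,T)\ge c\sqrt{\frac1\gamma\min\Big\{\frac{\kappa}{(k+q)d^2},\ T\Big\}}-1.$

The second bounds the size of the best neighborhood from both sides.

**Theorem 3.2.** *For every norm:*

*(a) For $\eta\in(0,1/2]$ there is a neighborhood map on $k$-tuples, of size $O(k^2N(\eta)\eta^{-1}\log(2/\nu))$, with $(1-\frac\eta{4k},\frac{24}\eta)$-improving moves above $\nu$. It yields an algorithm with $q=0$ and $\frac{24}{\eta}$-regret*
$$O\big(k^5N(\eta)\,\eta^{-4}\log^3(kN(\eta)T/\eta)\big).$$

*(b) Let $\beta<1$ and $\nu\le1/(10\gamma(k+q)^2)$. Every neighborhood map on $(k+q)$-tuples with $(\beta,\gamma)$-improving moves above $\nu$ has a neighborhood of size at least*
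$$\frac1{k+q}\,N\Big(\frac1{4\gamma(q+1)(q+2)}\Big).$$

Together, the two theorems show that local search succeeds whenever any algorithm does, up to polynomial losses.

**Corollary 3.3.** *Fix $k\ge2$ and a norm in each dimension $d$. The following are equivalent.*

1. *For some constant $a<1/2$ and some $\gamma,q\le\mathrm{poly}(d)$, one can achieve $\gamma$-regret $\mathrm{poly}(d)\,T^a$ for every $T$.*
2. *$\kappa\le\mathrm{poly}(d)$.*
3. *There are $\gamma,(1-\beta)^{-1}\le\mathrm{poly}(d)$ such that, for every $\nu$, some neighborhood map on $k$-tuples of size $\mathrm{poly}(d)\log(2/\nu)$ has $(\beta,\gamma)$-improving moves above $\nu$.*
4. *For $q=0$ and some $\gamma\le\mathrm{poly}(d)$, one can achieve $\gamma$-regret $\mathrm{poly}(d)\log^3T$ for every $T$.*

### 3.1 Analysis

#### 3.1.1 What One Observation Reveals

Suppose $C$ has a center near the origin and no center much closer to $u$ than the origin is. Then a random point on a short radial segment ending at $u$ reveals little.

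**Lemma 3.4.** *Let $\|u\|=1$, $0<\epsilon<1$, and let $R$ be uniform on $[1-\epsilon,1]$. Suppose $\operatorname{dist}(0,C)=a$ and $\operatorname{dist}(u,C)\ge1-\eta$. Then the total variation distance between $\operatorname{dist}(Ru,C)$ and $R$ is at most $(a+\eta)/\epsilon$.*

*Proof.* We may assume $a+\eta<\epsilon$. On $[1-\epsilon,1]$, the function $\psi(r)=\operatorname{dist}(ru,C)$ is $1$-Lipschitz, with $\psi(1-\epsilon)\le1-\epsilon+a$ and $\psi(1)\ge1-\eta$. Its image therefore contains $J=[1-\epsilon+a,1-\eta]$.

A $1$-Lipschitz map does not increase Lebesgue measure. So $\Pr[\psi(R)\in A]\ge\Pr[R\in A]$ for every Borel set $A\subseteq J$. The two laws thus share mass at least $\Pr[R\in J]=1-(a+\eta)/\epsilon$. ∎

#### 3.1.2 The Regret Lower Bound

**Proposition 3.5.** *Suppose a distribution $Q$ on $\partial K$ gives every ball of radius $1-\eta$ mass at most $1/N$. Then every algorithm satisfies*
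$$\mathsf{Regret}_\gamma(\mathcal A,T)\ge c\min\Big\{\frac N{k+q},\ \frac1{\gamma\eta},\ \sqrt{\frac T\gamma}\Big\}-1.$$

*Proof.* Set
$$\epsilon=\frac1{16\gamma},\qquad B=\min\Big\{\frac N{12(k+q)},\ \frac\epsilon{12\eta},\ \sqrt{\frac{\epsilon T}{12}}\Big\},\qquad p=\frac BT\le\frac12.$$
We show that the regret is at least $B/16-1$, so assume $B\ge16$.

*The instances.* Under $\mathcal D_u$, all $n$ points coincide. With probability $p$ the round is *rare* and they lie at $Ru$, with $R$ uniform on $[1-\epsilon,1]$. Otherwise they lie at $0$. The centers $0$ and $u$ show that
$$\gamma T\,\mathrm{OPT}\le\gamma Tp\epsilon=B/16.\tag{3}$$

*A reference run.* Run $\mathcal A$ with artificial feedback: return $R$ in a rare round and $a_t=\operatorname{dist}(0,C_t)$ otherwise. The law of this run does not depend on $u$. Let $\tau$ be the first round with $a_1+\dots+a_\tau\ge B$, or $T+1$ if there is none.

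Couple it with the run on $\mathcal D_u$, using the same internal randomness and the same rare rounds. While the histories agree, couple the next observations maximally. By Lemma 3.4, the conditional probability of a first disagreement in round $t$ is at most
$$p\,\Big(\mathbf 1\{\operatorname{dist}(u,C_t)<1-\eta\}+\frac{a_t+\eta}\epsilon\Big),$$
where $C_t$ is the set played in the reference run.

The event $t<\tau$ is determined before the observation in round $t$, so we may sum over $t<\tau$ and take expectations. We then average over $u\sim Q$. The probability of a disagreement before round $\tau$ is at most
$$\frac{pT(k+q)}N+\frac{pB}\epsilon+\frac{pT\eta}\epsilon\le\frac14.$$
Fix a point $u$ for which this probability is at most $1/4$.

*The cost of the true run.* In the run on $\mathcal D_u$, let $W$ be $(1-p)\sum_t\operatorname{dist}(0,C_t)$ plus the cost observed in the rare rounds. Then $\mathbb EW$ is the expected total cost.

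By Chebyshev's inequality, there are at least $B/2$ rare rounds with probability at least $1-4/B\ge3/4$. So with probability at least $1/2$, this holds and the runs agree before round $\tau$. On that event there are two cases.

- If $\tau\le T$, both runs play the same sets through round $\tau$. Hence $W\ge(1-p)B\ge B/2$.
- If $\tau=T+1$, every rare round costs at least $1-\epsilon$. Hence $W\ge B/4$.

Thus $\mathbb EW\ge B/8$. Subtracting (3) finishes the proof. ∎

*Proof of Theorem 3.1.* For any $\eta\le1/4$, Lemma 2.4 and Proposition 3.5 give the lower bound
$$c\min\Big\{\frac{N(\eta)}{(k+q)\,d\log(1/\eta)},\ \frac1{\gamma\eta},\ \sqrt{\frac T\gamma}\Big\}-1.\tag{4}$$
For (a), take $\eta=1/(4\gamma I)$, and use $N(\eta)\ge I$ and $\log I=O(d)$.

For (b), put $\Lambda=(k+q)d^2$. If $\kappa\le16\gamma\Lambda$, the claim is trivial for $c\le1/4$. Otherwise take $\eta=\sqrt{\Lambda/(\gamma\kappa)}$, which lies in $[1/\kappa,1/4]$. Then $\log(1/\eta)=O(d)$ and $N(\eta)\ge\kappa\eta$. The first two terms in (4) are both $\Omega(\sqrt{\kappa/(\gamma\Lambda)})$. ∎

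#### 3.1.3 From Proposed Moves to Regret

All our upper bounds use the following variant of the reduction in [3]. It allows moves to be proposed after some exploration.

**Lemma 3.6.** *Let $\mathcal X$ be $K^k$ or $(6K)^k$, and let $\theta\in(0,1)$. Suppose a routine takes $C\in\mathcal X$, plays rounds of total cost at most $\Gamma$, and proposes at most $M$ tuples in $\mathcal X$. Suppose that whenever $F(C)>\gamma(\mathrm{OPT}+\nu)$, with probability at least $1-1/T$ some proposal has $F(C')\le(1-\theta)F(C)$. Then there is an algorithm with $\gamma$-regret*
$$O\Big(\theta^{-1}\log(2/\nu)\,\big(\Gamma+M\theta^{-2}\log(MT)\big)\Big)+\gamma\nu T.$$

*Proof.* Write $G=F+\nu$, and start with all centers at the origin. In each phase, run the routine. Then compute $\frac\theta{24}$-estimates $\widehat G$ of $C$ and of every proposal, each with failure probability $1/((M+1)T)$. If some proposal has $\widehat G(C')\le(1-\theta/4)\widehat G(C)$, move to it. If none does, or after $L=1+\lceil8\theta^{-1}\ln(8/\nu)\rceil$ phases, play $C$ in all remaining rounds.

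Suppose no estimate and no call of the routine fails. Every move multiplies $G$ by at most $1-\theta/8$. Since $\nu\le G\le8$, the search ends because no proposal passes the test.

If $F(C)>\gamma(\mathrm{OPT}+\nu)$, then $F(C)\ge G(C)/2$. Some proposal then has $G(C')\le(1-\theta/2)G(C)$, and it passes the test. So the final tuple satisfies $F(C)\le\gamma(\mathrm{OPT}+\nu)$.

Each phase costs $O(\Gamma+M\theta^{-2}\log(MT))$. Failures have total probability at most $2L/T$ and add at most $14L$ to the expected cost. These bounds also hold if the horizon ends during a phase. ∎

#### 3.1.4 Bounding the Neighborhood Size

*Proof of Theorem 3.2(a).* Let $Y\subset2K$ be the centers of a minimum cover in Definition 2.3. Let $\mathcal R$ consist of the numbers $4(1+\eta/4)^{-j}$, for integers $j\ge0$, that are at least $\nu$. The *candidates* for $C$ are the origin, the centers of $C$, and the points $a+ry\in6K$ with $a\in C$, $r\in\mathcal R$ and $y\in Y$. A neighbor replaces one center with one candidate.

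We claim that each $o_i$ has a candidate $y_i$ with
$$\|y_i-o_i\|\le(1-\eta/2)\,r_i+\nu.$$
If $r_i\ge4$, take the origin. If $r_i<\nu$, take the nearest center $a$ of $C$. Otherwise write $o_i=a+r_iu$, and choose $y\in Y$ with $\|u-y\|\le1-\eta$ and $r\in\mathcal R$ with $r_i\le r\le(1+\eta/4)r_i$. Then $a+ry$ is within $(1-\eta)r_i+2(r-r_i)\le(1-\eta/2)r_i$ of $o_i$. In particular it lies in $6K$.

By Lemma 2.5 and (2), some neighbor satisfies
$$k\,(F(C')-F(C))\le6\,\mathrm{OPT}+\nu-\eta F(C)/2.$$
This is at most $-\eta F(C)/4$ when $F(C)>(24/\eta)(\mathrm{OPT}+\nu)$. The regret bound is Lemma 3.6 with $\Gamma=0$ and $\nu=\eta/(24T)$. ∎

*Proof of Theorem 3.2(b).* Put $\eta=1/(4\gamma(q+1)(q+2))$ and $r=1/(3(k+q))$. Fix a unit vector $e$, and let $C$ consist of $c_j=3(j-1)re$ for $1\le j\le k+q$. For $u\in\partial K$, place

- weight $2$ on each of $c_1,\dots,c_{k-1}$,
- weight $\eta$ on each of $c_k,\dots,c_{k+q}$, and
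- weight $1$ on $ru$.

Divide by the total weight $W\le2k$ to obtain $\mu$.

We have $F(C)=r/W$. Opening $c_1,\dots,c_{k-1}$ and $ru$ shows that
$$\gamma\,\mathrm{OPT}\le\frac{\gamma\eta}{W}\sum_{j=1}^{q+1}3jr=\frac{3r}{8W}.$$
Also $\gamma\nu\le0.6\,r/W$. Hence $C$ has a cheaper neighbor $C'$, which must satisfy
$$2\operatorname{dist}(0,C')+\operatorname{dist}(ru,C')+\eta\sum_{j\ge2}\operatorname{dist}(c_j,C')<r.\tag{5}$$

By (5) and the triangle inequality, $0$ and $ru$ are served by different centers, both of norm less than $2r$. The open balls of radius $r$ about $c_2,\dots,c_{k+q}$ are disjoint and contain neither of these centers. There are $k+q-1$ balls and only $k+q-2$ other centers, so one ball is empty. Now (5) gives $\operatorname{dist}(ru,C')<(1-\eta)r$.

The neighbors of $C$ do not depend on $u$. Their centers, scaled by $1/r$, therefore give a cover of $\partial K$ by balls of radius $1-\eta$. Each neighbor contributes at most $k+q$ centers. ∎

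*Proof of Corollary 3.3.* Assume 1 and apply Theorem 3.1(b) with $T=\lceil\kappa\rceil$. This gives $\kappa^{1/2-a}\le\mathrm{poly}(d)$, which is 2. Theorem 3.2(a), with $\eta$ chosen so that $N(\eta)/\eta\le2\kappa$, shows that 2 implies 3. Lemma 3.6 with $\nu=1/(\gamma T)$ shows that 3 implies 4. Clearly 4 implies 1. ∎

## 4 Applications of Our Bounds

### 4.1 The Maximum Norm

**Theorem 4.1.** *Let $K=[-1,1]^d$.*

*(a) Every algorithm has $\gamma$-regret at least $c\min\{2^d/(k+q),\sqrt{T/\gamma}\}-1$.*

*(b) Local search with $q=0$ has $48$-regret $2^d\,\mathrm{poly}(k,d)\log^3T$.*

*(c) For $n=1$ and $q=2d$, some algorithm has $60d$-regret $\sqrt T\,\mathrm{poly}(k,d,\log T)$.*

So in the setting of (c), the optimal regret is $\min\{2^d,\sqrt T\}$ up to factors $\mathrm{poly}(k,d,\log T)$.

*Proof.* A ball of radius less than $1$ contains at most one vertex of the cube. Part (a) is therefore Proposition 3.5 with $Q$ uniform on the vertices and $\eta=2^{-d}/\gamma$. Part (b) is Theorem 3.2(a) with $N(1/2)\le2^d$. For (c) we build a routine for Lemma 3.6, with $\mathcal X=K^k$ and $\nu=T^{-1/2}$.

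*Testing a box.* Given $\prod_j[\ell_j,h_j]\subseteq[-3,3]^d$, open the $2d$ centers $(h_j+10)e_j$ and $(\ell_j-10)e_j$. A point $z\in K$ then costs
$$10+\min_j\min\{h_j-z_j,\ z_j-\ell_j\}\le14.$$
This is at least $10$ exactly when $z$ is in the box. By a Chernoff bound, $O(\tau^{-1}\log(kdT))$ rounds suffice to accept boxes of mass at least $\tau$ and reject boxes of mass at most $\tau/2$. We choose the constant so that all tests in one call of the routine are correct with probability at least $1-1/(2T)$.

*One search.* Given $s$ and $\tau$, draw a uniformly shifted grid of side $s$. Almost surely its hyperplanes carry no mass and no center. Start from the box formed by the cells that meet $K$. Repeatedly split each surviving box as evenly as possible along a grid hyperplane, and keep the accepted halves. Abort if more than $257kd$ boxes survive. After $O(d\log(4/s))$ levels the survivors are single cells. Output their midpoints, clamped to $K$.

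The routine runs $O(\log(kT))$ searches for each pair of powers of two $s,\tau\in[\nu/k,2]$. It proposes all swaps with the output points. Thus $M$ and $\Gamma/\sqrt T$ are $\mathrm{poly}(k,d,\log T)$.

*Correctness.* Suppose $F=F(C)>60d(\mathrm{OPT}+\nu)$. Consider a cluster with $w_ir_i\ge F/(4k)$ and $\mathrm{OPT}_i\le w_ir_i/(16d)$. The routine tries some $s\in(r_i/2,r_i]$ and $\tau\in(w_i/4,w_i/2]$. The grid separates two points at distance $t$ with probability at most $dt/s$. By Markov's inequality, each of the following has probability at least $3/4$.

- The cell of $o_i$ has mass at least $w_i/2\ge\tau$. Indeed, the expected mass of $S_i$ outside that cell is at most $d\,\mathrm{OPT}_i/s\le w_i/8$.
- The points separated from their nearest center of $C$ have mass at most $4dF/s\le128kd\tau$.

Suppose both hold and the tests are correct. At most $k$ surviving boxes contain a center of $C$, and at most $256kd$ do not. So the search does not abort, and it outputs a point within $r_i/2$ of $o_i$. With probability at least $1-1/T$, the repetitions find such a point for every cluster of this kind.

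For the other clusters, let $y_i$ be the nearest center of $C$. These clusters have $\sum w_ir_i\le F/4+16d\,\mathrm{OPT}$. By (2), the right side in Lemma 2.5 is at most
$$5\,\mathrm{OPT}+\tfrac12(F+\mathrm{OPT})+\tfrac12\big(F/4+16d\,\mathrm{OPT}\big)-F\le-F/8.$$
An improving swap cannot insert a center already in $C$, so it is among the proposals. Lemma 3.6 applies with $\theta=1/(8k)$. ∎

### 4.2 Local Search on a Potential Function

Some local search algorithms, such as that of Gupta, Lee and Li [11] for set cover, improve a potential in place of the cost. The closing question of [3] is whether this suffices under bandit feedback. The next example rules out a general reduction with polynomial parameters and regret $T^a$ for any $a<1/2$.

**Corollary 4.2.** *Let $\epsilon\in(0,1]$. For $k$-median in $\ell_\infty^d$ there is a potential $\Phi(C)$, the expectation of an explicit function of $C$ and $Z$, such that:*

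1. *$\Phi\le F\le(1+\epsilon)\Phi$ for every distribution.*
2. *Some neighborhood map of size $\mathrm{poly}(k,d,1/\epsilon)\log(2/\nu)$ has $(\beta,\gamma_0)$-improving moves above $\nu$ for $\Phi$, with $\gamma_0=O(d^{3/2}/\epsilon)$ and $(1-\beta)^{-1}=O(kd^{3/2}/\epsilon)$.*

*Nevertheless, for every $\gamma$, every algorithm has $\gamma$-regret at least $c\min\{2^d/(k+q),\sqrt{T/\gamma}\}-1$.*

*Proof.* Round the corners of the cube by setting $K'=K+\epsilon B_2$. Let $\Phi$ be the clustering cost in the norm with unit ball $K'$. Since $K\subseteq K'\subseteq(1+\epsilon)K$, property 1 holds.

Each $u\in\partial K'$ equals $a+\epsilon b$ with $a\in K$ and $|b|=1$. By (1), some signed basis vector $e$ satisfies
$$u-\frac{\epsilon e}{\sqrt d}+\frac\epsilon{2d}B_2\subseteq K'.$$
Since $K'\subseteq2\sqrt d\,B_2$, the point $u-\epsilon e/\sqrt d$ has $K'$-norm at most $1-\eta$, where $\eta=\epsilon/(4d^{3/2})$. Thus $N_{K'}(\eta)\le2d$, and Theorem 3.2(a) gives property 2. The lower bound is Theorem 4.1(a). ∎

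### 4.3 Nearly Euclidean Norms

**Lemma 4.3.** *For $\eta\le1/4$,*
$$e^{\eta d/2}\le N_{B_2}(\eta)\le\big(1+d\ln(3/\eta)\big)\sqrt{2\pi d}\,(1-2\eta)^{-d}.$$

*Proof.* If $|u|=1$ and $|u-y|\le1-\eta$, then $\langle u,y/|y|\rangle\ge\sqrt\eta$. Such $u$ have normalized surface measure at most $e^{-\eta d/2}$ [2, Lemma 2.2]. This proves the lower bound.

A cap of angular radius $\varphi=\arcsin(1-2\eta)$ lies in a ball of radius $1-2\eta$. Its measure is at least $\sin^{d-1}\varphi/\sqrt{2\pi d}$ ([5]; see [21, Lemma 2.1]). By averaging over rotations, some such cap has at least this mass under the distribution of Lemma 2.4. This proves the upper bound. ∎

**Corollary 4.4.** *Fix $\epsilon\in(0,1/12]$, and consider norms with $|v|\le\|v\|\le(1+\epsilon)|v|$ for all $v$. For each of them, local search has $(24/\epsilon)$-regret $e^{O(\epsilon d)}\,\mathrm{poly}(k,d,1/\epsilon)\log^3T$. For all large $d$, there is one of them for which every algorithm and every $\gamma$ satisfy*
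$$\mathsf{Regret}_\gamma(\mathcal A,T)\ge c\min\Big\{\frac{(1+\epsilon)^d}{(k+q)\,d\,(d+\log\gamma)},\ \sqrt{\frac T\gamma}\Big\}-1.$$

*Proof.* If $\|u\|=1$, then $u$ is within Euclidean distance $\epsilon$ of $\partial B_2$. Since $(1+\epsilon)(1-2\epsilon)\le1-\epsilon$, we get $N_K(\epsilon)\le N_{B_2}(3\epsilon)$. Lemma 4.3 and Theorem 3.2(a) give the upper bound.

Naszódi [21, Theorem 1.1] proves that for $1<D<1.116$ and all large $d$, some symmetric convex body with $D^{-1}B_2\subseteq K\subseteq B_2$ has $I\ge0.05D^d$. Take $D=1+\epsilon$ and apply Theorem 3.1(a). ∎

### 4.4 Euclidean Space

Let $K=B_2$. By Theorem 3.2(b) and Lemma 4.3, every neighborhood map with factor $\gamma$ and a small enough floor has size at least
$$\frac1{k+q}\exp\Big(\frac d{8\gamma(q+1)(q+2)}\Big).\tag{6}$$
For $q=0$ and $\gamma\ge96$, Theorem 3.2(a) matches the exponent $d/\gamma$ up to a constant. By Corollary 4.4, an algorithm that avoids exponential dependence at a constant factor must use more than closeness to the Euclidean norm. We now give such an algorithm.

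**Theorem 4.5.** *In Euclidean space, for every $n$, there is an algorithm with $400$-regret $\mathrm{poly}(k,d)\log^4T$. It opens $k+O(\log(kd))$ centers while exploring and $k$ centers afterwards.*

For the same $\gamma$ and $q$, the exponent in (6) is $\Omega(d/\log^2(kd))$.

The algorithm opens a test center near a current center and surrounds it with $g$ random *guards*. The guards cut the test center's Voronoi cell down to roughly an intersection of $g$ random halfspaces. With inverse polynomial probability, the mass in this cell mostly lies in the direction of a poorly served cluster. The gradient of the cost in the test center then reveals that direction.

Set $\lambda=1/(800k^2d)$ and $b=1/(1000d)$. Let $g$ be the least integer with $(0.8/0.71)^g\ge10/(\lambda b)$, and put
$$\omega=\lambda\,(0.8)^g,\qquad\rho=\frac{\omega b^2}{10},\qquad\sigma=\frac\rho{10^6d},\qquad\delta=\frac{\omega\sigma}{100d},\qquad J=\lceil2/\delta^2\rceil.$$
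Then $g=O(\log(kd))$. The other parameters and their inverses are at most $\mathrm{poly}(k,d)$.

> **Algorithm 1: Probe$(C,a,e,s)$**
>
> *Input:* a center $a\in C$, a signed basis vector $e$, and a scale $s>0$.
>
> 1. Draw $\xi_0$ uniformly from $B_2$. Set $x=a+s\big(e/(100\sqrt d)+b\xi_0\big)$.
> 2. Draw independent standard Gaussian vectors $h_1,\dots,h_g$. Let $C^+$ consist of $C$ and the guards $x-100\sigma s\,h_l$.
> 3. For $j=1,\dots,J$, draw a uniform unit vector $\zeta_j$ and compute a $\delta$-estimate $\widehat G_j$ of $C^+\cup\{x+\sigma s\,\zeta_j\}$.
> 4. Set $\hat v=-\frac d{\sigma sJ}\sum_j\widehat G_j\zeta_j$.
> 5. Return the projection of $a+\frac s2\,\hat v/|\hat v|$ onto $B_2$, or $a$ if $\hat v=0$.

Write $F=F(C)$. Call cluster $i$ *eligible* if $w_ir_i\ge F/(100k)$ and $\mathrm{OPT}_i\le w_ir_i/200$.

**Lemma 4.6.** *Suppose $F\ge\nu$, cluster $i$ is eligible, and $r_i/2<s\le r_i$. For some choice of $a$ and $e$, there is an event of probability at least $p_0=\frac12(0.18\,\omega\sigma)^2\exp(-g)$ on which, if the estimates are accurate, Probe returns a point within $0.95\,r_i$ of $o_i$.*

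*Proof.* Rescale all lengths, including $F$ and $\nu$, so that $s=1$. Write $o=o_i$ and $r=r_i\in[1,2)$.

*Step 1: the test center attracts part of the cluster.* By Markov's inequality, the points within $r/100$ of $o$ have mass at least $w_i/2\ge F/(400k)$. Each such $z$ has a nearest center $a\in C$, with $0.99r\le|z-a|\le1.01r$. It also has a signed basis vector $e$ with $\langle z-a,e\rangle\ge0.99/\sqrt d$.

There are at most $2kd$ pairs $(a,e)$. Fix one that is shared by a set $A$ of these points with $\mu(A)\ge\lambda F$. Then $r\le|o-a|\le1.02r$. Put $u=(o-a)/|o-a|$.

For the analysis, let $x'=x+\sigma\xi$ with $\xi$ uniform in $B_2$, and write $\hat z=(z-x')/|z-x'|$. Since $\sigma\le b$, we have $|x'-a|\le0.012/\sqrt d$. For $z\in A$,
$$|z-a|^2-|z-x'|^2=2\langle z-a,x'-a\rangle-|x'-a|^2\ge\frac{2(0.0099-0.00404)-0.000144}d>0.$$
Also $z-x'$ differs from $o-a$ by at most $0.022\,|o-a|$. Hence
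$$|z-x'|<\operatorname{dist}(z,C)\quad\text{and}\quad\langle\hat z,u\rangle\ge0.99\qquad\text{for all }z\in A.\tag{7}$$

*Step 2: the gradient.* Fix $x$ and the guards. Let $H(y)=F(C^+\cup\{y\})$, and let $v$ be minus the gradient of $y\mapsto\mathbb E_\xi H(y+\sigma\xi)$ at $x$. Let $V=\{z:|z-x'|<\operatorname{dist}(z,C^+)\}$ be the Voronoi cell of $x'$.

The cost of each $z$ is a $1$-Lipschitz function of $y$, differentiable almost everywhere. Dominated convergence therefore gives
$$v=\mathbb E_\xi\int_V\hat z\,d\mu.$$
Define
$$\Psi=\mathbb E_\xi\int_V\big(\langle\hat z,u\rangle-\tfrac12\big)\,d\mu.$$
Since $|v|\le\mathbb E_\xi\,\mu(V)$, we have
$$\langle v,u\rangle-|v|/2\ge\Psi.\tag{8}$$

A uniform point in a ball of radius $t_0$ falls within distance $t$ of a fixed point with probability at most $\min\{t/t_0,(t/t_0)^2\}$, because $d\ge2$. Applied to $\sigma\xi$, this gives $\mathbb E_\xi\,\mu(V)\le F/\sigma$. So $\Psi\le F/(2\sigma)$ always. Applied to $b\xi_0$, it gives
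$$\mathbb E\,\mu\{z:|z-x'|<\operatorname{dist}(z,C)\}\le\frac Fb,\qquad\mathbb E\,\mu\big\{z:|z-x'|<\min\{\rho,\operatorname{dist}(z,C)\}\big\}\le\frac{\rho F}{b^2}.\tag{9}$$

*Step 3: the guards filter out wrong directions.* Let $\widetilde{\Pr}$ be the law under which every $h_l$ has mean $u$ instead of $0$. Condition on $\xi_0$ and $\xi$, and put $h_l'=h_l+\xi/100$. A point $z$ is closer to $x'$ than to guard $l$ exactly when
$$\langle\hat z,h_l'\rangle>-\frac{50\sigma|h_l'|^2}{|z-x'|}.\tag{10}$$
These events are independent across $l$. Let $X$ be a standard normal variable.

- If $z\in A$, then (10) holds whenever $\langle\hat z,h_l\rangle>0.01$. By (7), this has probability at least $\Pr[X<0.98]>0.8$.
- Suppose $\langle\hat z,u\rangle<1/2$ and $|z-x'|\ge\rho$. Since $\widetilde{\mathbb E}|h_l'|^2\le2d$, we have $|h_l'|^2\le200d$ with probability at least $0.99$. In that case (10) implies $\langle\hat z,h_l\rangle>-0.02$. So (10) has probability at most $\Pr[X<0.52]+0.01<0.71$.

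The integrand of $\Psi$ is at least $0.49$ on $A$, nonnegative when $\langle\hat z,u\rangle\ge1/2$, and at least $-3/2$ everywhere. By (7) and (9),
$$\widetilde{\mathbb E}\,\Psi\ge0.49\,\lambda(0.8)^gF-\frac32(0.71)^g\frac Fb-\frac32\cdot\frac{\rho F}{b^2}\ge0.19\,\omega F.$$
As $\Psi\le F/(2\sigma)$, it follows that $\widetilde{\Pr}[\Psi\ge0.1\,\omega F]\ge0.18\,\omega\sigma$.

The density of $\widetilde{\Pr}$ with respect to the true law has second moment $\exp(g)$. By Cauchy–Schwarz,
$$\Pr[\Psi\ge0.1\,\omega F]\ge(0.18\,\omega\sigma)^2\exp(-g)=2p_0.$$

*Step 4: estimating the gradient.* By the identity of Flaxman et al. [9],
$$v=-\frac d\sigma\,\mathbb E_\zeta\big[(H(x+\sigma\zeta)+\nu)\,\zeta\big]$$
for a uniform unit vector $\zeta$. Here $0\le H+\nu\le2F$. With exact values, the mean of $J$ samples has mean squared error at most $(2dF/\sigma)^2/J$. So it is within $2\delta dF/\sigma$ of $v$ with probability at least $1/2$. Accurate $\delta$-estimates add an error of at most $2\delta dF/\sigma$.

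Thus, with probability at least $p_0$, we have both $\Psi\ge0.1\,\omega F$ and $|\hat v-v|\le0.04\,\omega F$. By (8),
$$\langle\hat v,u\rangle-|\hat v|/2\ge0.1\,\omega F-0.06\,\omega F>0.$$

Let $R=|o-a|\in[r,1.02r]$, and let $t=1/2\in(r/4,r/2]$ be the step length. Then
$$\big|a+t\,\hat v/|\hat v|-o\big|^2\le R^2-Rt+t^2\le\big(1.02^2-1.02/4+1/16\big)r^2<(0.95r)^2.$$
Projecting onto $B_2$ does not increase the distance to $o\in B_2$. ∎

*Proof of Theorem 4.5.* We apply Lemma 3.6 with $\mathcal X=B_2^k$, $\gamma=400$ and $\nu=1/(400T)$. For every $a\in C$, every signed basis vector $e$, and every power of two $s\in[\nu/k,2]$, the routine runs Probe $\lceil p_0^{-1}\ln(2kT)\rceil$ times. Its estimates are given total failure probability $1/(2T)$. It proposes all swaps with the returned points. Hence
$$M=\mathrm{poly}(k,d)\log^2T,\qquad\Gamma=\mathrm{poly}(k,d)\log^3T.$$

Suppose $F>400(\mathrm{OPT}+\nu)$. Each eligible cluster has $4\nu/k\le r_i\le2$, so a suitable scale is tried. By Lemma 4.6, with probability at least $1-1/T$, each eligible cluster receives a point $y_i$ within $0.95r_i$ of $o_i$.

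For the other clusters, let $y_i$ be the nearest center of $C$. These clusters have $\sum w_ir_i\le F/100+200\,\mathrm{OPT}$. By (2), the right side in Lemma 2.5 is at most
$$5\,\mathrm{OPT}+0.95(F+\mathrm{OPT})+0.05\big(F/100+200\,\mathrm{OPT}\big)-F\le-F/200.$$
As before, the improving swap is among the proposals. Lemma 3.6 with $\theta=1/(200k)$ gives the stated regret. At most $k+g+1$ centers are ever open. ∎

## 5 Discussion

Our lower bounds are worst-case statements, in which the hard distribution may depend on $T$ and $\gamma$. They are consistent with the bound of [3] for a given list of $m$ candidates, and they show what it costs to do without such a list. Corollary 4.2 excludes a general reduction for potential functions. It does not exclude one for a particular problem such as set cover.

Three questions remain. First, can Theorem 4.5 be proved with no extra centers? With $q=0$, the best factor we obtain with polynomial regret coefficient is the $O(d)$ given by (1) and Theorem 3.2(a). Second, does every norm with polynomial $\kappa$ admit a constant factor with regret $\mathrm{poly}(k,d,\log T)$? Third, is $\sqrt T$ still the right rate for the maximum norm when many points arrive in each round?
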